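# Joint Displacement Convexity for Unbalanced Alignment of Log-Concave Tissues

Claude

*Autonomous unpublished manuscript*

## Abstract

Aligning two tissue sections by unbalanced transport means optimizing a pose together with a matching. When mass is conserved, the best translation matches the means. When mass can change, there is no such formula, and the search can stall at a wrong pose where the matching has no net momentum. We ask whether this can happen when both tissues are log-concave. For the quadratic ground cost we prove that it cannot, in any dimension. The matched mass is strictly log-concave in the translation, and alternating minimization finds its unique maximum from every start. The proof rests on a new interpolation between two optimal plans, along which the internal energies of both marginals and the Wasserstein distance between them all satisfy the convexity inequality. It also yields a Prékopa–Leindler inequality for unbalanced transport and a Brunn–Minkowski inequality for partial transport. For the Wasserstein–Fisher–Rao cost we obtain convexity on the line and, in every dimension, a translation within a factor 1.19 of optimal. Exact convexity for that cost in higher dimensions remains open.

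## 1 Introduction

Tissue sections taken at different stages lie in unrelated coordinate frames and contain different amounts of material. Wang et al. (2026) handle both difficulties with quotient optimal entropy transport (qOET), which optimizes a rigid pose and an unbalanced coupling together. They show that an optimal pose produces a horizontal path, meaning one with no net linear or angular momentum. Their recovery guarantees assume a globally optimal pose, which they approximate by alternating minimization from several starts.

Some difficulty is expected from the rotation, since an objective that is periodic in an angle cannot be convex unless it is constant. The difficulty with translation comes from growth. In balanced quadratic transport, centering removes the translation entirely (Toukam et al., 2026). In unbalanced transport, a shift changes which parts of the two tissues are matched, and the matching may lock onto the wrong parts.

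This suggests a converse to the horizontality lemma. *If each tissue is a single convex piece, or more generally is log-concave, must a translation with no net momentum be globally optimal?* Prékopa's theorem answers the question for the Hellinger distance, where nothing moves, and centering answers it for the Wasserstein distance, where nothing grows. Between these limits, both marginals of the coupling vary with the pose, and the standard interpolations of optimal transport lose convexity.

We introduce the *cross coupling* of two optimal plans to handle two varying marginals at once. It gives three results.

- Both marginals of the interpolated plan satisfy McCann's density inequality (Theorem 1). Displacement interpolation and generalized geodesics are special cases.
- The mass matched by quadratic entropy transport satisfies a Prékopa–Leindler inequality, and partial transport satisfies a Brunn–Minkowski inequality (Theorems 3 and 4).
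- For log-concave tissues and the quadratic cost, each rotation has exactly one translation with no net momentum. It is globally optimal, and alternating minimization converges to it at a dimension-free rate (Theorem 5).

The quadratic cost is the leading term of the Wasserstein–Fisher–Rao (WFR) cost used by Wang et al. Proposition 6 states what carries over to WFR itself.

## 2 Related work

**Unbalanced transport and registration.** Entropy transport and WFR were developed by Liero et al. (2018) and Chizat et al. (2018). The quadratic cost gives the Gaussian Hellinger–Kantorovich distance, whose induced length metric is WFR (Liero et al., 2018). Bhattacharjee et al. (2026) solve balanced planar alignment exactly and use branch and bound for partial matching. For Gaussian measures, quadratic unbalanced transport reduces to a finite-dimensional problem with a closed form (Nakashima et al., 2026; Yang and Zhang, 2026). Our result covers all pairs of log-concave densities.

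**Displacement convexity.** McCann (1997) proved that internal energies are convex along Wasserstein geodesics. The generalized geodesics of Ambrosio et al. (2008) also make the squared distance to one *fixed* measure convex. When both measures move, joint convexity is known on the line through quantiles. Laborde (2018) uses this for systems coupled by transport costs and notes that no geodesically convex example is known in higher dimensions. Our curves need not be geodesics, and they exist in every dimension. The bilinear form that defines them is, up to a constant, the pseudo-Riemannian metric of Kim and McCann (2010) for the quadratic cost. We are not aware of an earlier use of it to interpolate between plans.

**Convexity under translation.** Anderson (1955), Leindler (1972) and Prékopa (1973) give the corresponding results for the overlap of two functions. We deduce our inequalities from a Jacobian bound in the same way that McCann (1997) deduces the Brunn–Minkowski inequality. The new step is obtaining that bound for two marginals from one coupling.

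## 3 Matching tissues under an unknown translation

### 3.1 Matched mass

A tissue is a nonzero finite measure on $\mathbb R^d$, whose coordinates include position and molecular state. Spatial translations form a subspace $\mathcal T\subset\mathbb R^d$ with orthogonal projection $P_{\mathcal T}$. For a lower semicontinuous cost $c:\mathbb R^d\to[0,\infty]$, set

$$
D_c^2(\mu,\nu)=\inf_{\gamma\ge0}\int c(x-y)\,d\gamma+\mathrm{KL}(\gamma^x\mid\mu)+\mathrm{KL}(\gamma^y\mid\nu).\tag{1}
$$

Here $\gamma^x,\gamma^y$ are the marginals, and $\mathrm{KL}(s\mu\mid\mu)=\int(s\log s-s+1)\,d\mu$, with value $\infty$ if there is no density $s$. We use the two costs

$$
c_2(w)=|w|^2,\qquad c_W(w)=-2\log\cos|w|,
$$

with $c_W=\infty$ for $|w|\ge\pi/2$. After the coordinates are rescaled, $\mathrm{WFR}_\delta^2=2\delta^2D_W^2$ is the qOET objective at a fixed pose.

Write $\gamma=m\pi$, where $\pi$ is a probability measure with marginals $\alpha,\beta$. Let $H(\alpha\mid\mu)=\int\log(d\alpha/d\mu)\,d\alpha$, which is at least $-\log|\mu|$, and define

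$$
\Phi_c(\mu,\nu)=\inf_\pi\int c(x-y)\,d\pi+H(\alpha\mid\mu)+H(\beta\mid\nu),\qquad A_c=e^{-\Phi_c/2}.\tag{2}
$$

At fixed $m$, the infimum in (1) is $m(\Phi_c+2\log m-2)+|\mu|+|\nu|$. This is smallest at $m=A_c$, so

$$
D_c^2=|\mu|+|\nu|-2A_c .
$$

We call $A_c$ the *matched mass*. Aligning two tissues amounts to maximizing it.

### 3.2 Momentum-free translations

Let $\nu_b$ be the translate of $\nu$ by $b$, and write $\Phi_c(b)=\Phi_c(\mu,\nu_b)$. Equivalently, we keep $\nu$ fixed and use the cost $c(x-y-b)$ in (2). We call $b\in\mathcal T$ *momentum-free* if some minimizing plan satisfies

$$
P_{\mathcal T}\int\nabla c(x-y-b)\,d\pi=0.\tag{3}
$$

For $c_W$, the integral is proportional to the total momentum of the bridges of Wang et al. (2026). Equation (3) is thus the translational part of horizontality.

To show that $\Phi_c(b)$ is convex, we must interpolate between the optimal plans at two translations. Linear mixing does not work, because the objective is not jointly convex in $(\pi,b)$. Moving each marginal along its own geodesic controls both entropies, but not the transport cost (Ambrosio et al., 2008, Example 9.1.5). A generalized geodesic requires one marginal to stay fixed.

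## 4 Joint displacement convexity

All proofs are in Appendix A.

### 4.1 The cross coupling

A set $\Gamma\subset\mathbb R^n\times\mathbb R^n$ is *cyclically monotone* if $\sum_k(p_k-p_{k+1})\cdot q_k\ge0$ for every finite cycle of points $(p_k,q_k)\in\Gamma$. Optimal plans of finite quadratic cost have cyclically monotone support.

Let $\pi_0,\pi_1$ be probability measures on $\mathbb R^d\times\mathbb R^d$. A *cross coupling* is a random vector $(X_0,Y_0,X_1,Y_1)$ with $(X_i,Y_i)\sim\pi_i$ such that the law of

$$
\big((X_0,Y_0),\,(Y_1,X_1)\big)
$$

has cyclically monotone support in $\mathbb R^{2d}\times\mathbb R^{2d}$. Note that the second pair is reversed. A cross coupling always exists (McCann, 1995). When second moments are finite, it is obtained by maximizing

$$
\mathbb E\,[X_0\cdot Y_1+X_1\cdot Y_0].
$$

Set $X_t=(1-t)X_0+tX_1$ and $Y_t=(1-t)Y_0+tY_1$.

**Theorem 1 (Simultaneous density inequality).** *Let $\pi_0,\pi_1$ have cyclically monotone supports and absolutely continuous marginals. For every cross coupling and every $t\in(0,1)$, the vectors $X_t$ and $Y_t$ have densities $\rho_t$ and $\sigma_t$, and almost surely*

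$$
\begin{aligned}
\rho_t(X_t)^{-1/d}&\ge(1-t)\,\rho_0(X_0)^{-1/d}+t\,\rho_1(X_1)^{-1/d},\\
\sigma_t(Y_t)^{-1/d}&\ge(1-t)\,\sigma_0(Y_0)^{-1/d}+t\,\sigma_1(Y_1)^{-1/d}.
\end{aligned}\tag{4}
$$

Matched pairs can therefore move along straight lines, staying matched, while the linear size of each volume element in both tissues stays above its chord.

The smooth case shows why. Let $Y_i=\nabla\varphi_i(X_i)$, with Hessian $H_i$. The function $x_0\cdot\nabla\varphi_1(x_1)+x_1\cdot\nabla\varphi_0(x_0)$ has mixed derivative $H_0+H_1$, which is symmetric and positive definite. Optimality then forces the Jacobian of $X_0\mapsto X_1$ to have nonnegative real eigenvalues, which is all that McCann's determinant inequality needs. The construction is symmetric in $X$ and $Y$, so the same holds for $Y_0\mapsto Y_1$.

**Corollary 2 (Joint convexity).** *Let $\alpha_0,\beta_0,\alpha_1,\beta_1$ be absolutely continuous probability measures with finite second moments. Let $\alpha_t,\beta_t$ be the laws of $X_t,Y_t$ for a cross coupling of the two optimal plans. Then*

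$$
W_2(\alpha_t,\beta_t)\le(1-t)W_2(\alpha_0,\beta_0)+tW_2(\alpha_1,\beta_1).
$$

*If $U(0)=0$ and $s\mapsto s^dU(s^{-d})$ is convex and nonincreasing, then*

$$
\int U(\rho_t)\le(1-t)\int U(\rho_0)+t\int U(\rho_1)
$$

*whenever $U(\rho_0)$ and $U(\rho_1)$ are integrable. The same holds for $\sigma_t$.*

When $\alpha_i=\beta_i$, this is McCann's interpolation. When $\beta_0=\beta_1$, the choice $Y_0=Y_1$ maximizes both cross terms and gives the generalized geodesic with that base.

### 4.2 Inequalities for matched mass

**Theorem 3 (Prékopa–Leindler inequality for entropy transport).** *Let $c=c_2$ in any dimension, or let $d=1$ and $c$ be convex. Fix $t\in(0,1)$. Let $f_0,f_1,f_t,g_0,g_1,g_t$ be densities of tissues such that, for all $x_0,x_1,y_0,y_1$,*

$$
\begin{aligned}
f_t((1-t)x_0+tx_1)&\ge f_0(x_0)^{1-t}f_1(x_1)^t,\\
g_t((1-t)y_0+ty_1)&\ge g_0(y_0)^{1-t}g_1(y_1)^t .
\end{aligned}
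$$

*Then*

$$
A_c(f_t,g_t)\ge A_c(f_0,g_0)^{1-t}A_c(f_1,g_1)^t.\tag{5}
$$

None of the six functions needs to be log-concave. Since $A_2(f,f)=\int f$, the case $f_i=g_i$ is the classical Prékopa–Leindler inequality.

Partial transport replaces the entropy penalties by capacity constraints (Caffarelli and McCann, 2010). For compact sets $K,L$ and $\ell\ge0$, let $V_\ell(K,L)$ be the supremum of $|\gamma|$ over measures with

$$
\gamma^x\le\mathbf 1_K\,dx,\qquad \gamma^y\le\mathbf 1_L\,dy,\qquad \int|x-y|^2d\gamma\le\ell^2|\gamma|.
$$

This is the volume that can be matched with root mean square displacement at most $\ell$.

**Theorem 4 (Brunn–Minkowski inequality for partial transport).** *Let $K_t=(1-t)K_0+tK_1$, and define $L_t$ and $\ell_t$ in the same way. If both volumes on the right are positive, then*

$$
V_{\ell_t}(K_t,L_t)^{1/d}\ge(1-t)V_{\ell_0}(K_0,L_0)^{1/d}+tV_{\ell_1}(K_1,L_1)^{1/d}.
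$$

Taking $K_i=L_i$ recovers the classical inequality.

## 5 The translation search

**Global convergence for the quadratic cost.** At a fixed rotation, alternating minimization computes an optimal plan $\pi^{(k)}$ at $b^{(k)}\in\mathcal T$ and then refits the translation:

$$
b^{(k+1)}=P_{\mathcal T}\int(x-y)\,d\pi^{(k)}.\tag{6}
$$

We call a density $f$ *$\kappa$-log-concave* if $f(x)e^{\kappa|x|^2/2}$ is log-concave.

**Theorem 5 (Momentum-free translations are optimal).** *Let $\mu,\nu$ have log-concave densities on $\mathbb R^d$.*

1. *The function $\Phi_2(b)$ is finite, differentiable and strictly convex.*
2. *Exactly one translation $b^\star\in\mathcal T$ is momentum-free, and it is the unique minimizer of $D_2(\mu,\nu_b)$ over $\mathcal T$.*
3. *From every start, the iteration (6) converges to $b^\star$, and*
$$
\Phi_2(b^{(k)})-\Phi_2(b^\star)\le |b^{(0)}-b^\star|^2/k .
$$
4. *If the densities are $\kappa$- and $\kappa'$-log-concave with $\kappa,\kappa'>0$, put $\eta=(1+2/\kappa+2/\kappa')^{-1}$. Then $\Phi_2(b)-\eta|b|^2$ is convex, and*
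$$
|b^{(k)}-b^\star|^2\le(1-\eta)^k|b^{(0)}-b^\star|^2 .
$$

Rotations preserve log-concavity, so restarts are needed only in the rotation, which is a single angle for planar sections. If both tissues are symmetric about the origin, then $\Phi_2$ is even and $b^\star=0$ at every rotation. This is a transport form of Anderson's inequality.

**Consequences for WFR.** We use the homogeneous formulation of Liero et al. (2018). For $c\in\{c_2,c_W\}$, the quantity $D_c$ is a metric, and

$$
D_c^2(\mu,\nu)=\min_\Lambda\int\Big[(a-a')^2+2aa'\big(1-e^{-c(x-y)/2}\big)\Big]\,d\Lambda(x,a,y,a').\tag{7}
$$

The minimum runs over measures on $(\mathbb R^d\times[0,\infty))^2$ such that $a^2\Lambda$ has $x$-marginal $\mu$ and $a'^2\Lambda$ has $y$-marginal $\nu$. For $0<r\le\pi/2$, put

$$
C(r)=\left(\frac{1-\cos r}{1-e^{-r^2/2}}\right)^{1/2}=1+\frac{r^2}{12}+O(r^4).
$$

**Proposition 6 (WFR alignment).** *Let $\mu,\nu,b^\star$ be as in Theorem 5.*

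1. *If $d=1$, then $\Phi_W(b)$ is convex. Every local minimizer of $D_W(\mu,\nu_b)$ with positive matched mass is therefore global.*
2. *In any dimension, let $\hat\mu,\hat\nu$ be tissues, possibly atomic, with $D_2(\hat\mu,\mu)+D_2(\hat\nu,\nu)\le\varepsilon$. Then*
$$
D_W(\hat\mu,\hat\nu_{b^\star})\le C(r)\Big(\inf_{b\in\mathcal T}D_W(\hat\mu,\hat\nu_b)+2\varepsilon\Big)
$$
*holds with $r=\pi/2$, for which $C(r)<1.19$. It holds with a smaller $r$ if some minimizer of (7) for $D_2(\hat\mu,\hat\nu_{b^\star})$ has $|x-y|\le r$ almost everywhere on $\{aa'>0\}$.*

The convex problem thus supplies a translation with a global guarantee for the qOET objective on sampled cells. The factor approaches one when matched states are close relative to the growth scale $\delta$.

## 6 Examples

**The convexity constant is sharp.** Let $\mu=N(0,I/\kappa)$ and $\nu=N(0,I/\kappa')$. If the marginals of $\pi$ have means $p,p'$, the objective in (2) is

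$$
|p-p'-b|^2+\tfrac{\kappa}{2}|p|^2+\tfrac{\kappa'}{2}|p'|^2
$$

plus a term that depends only on the centered plan. Minimizing over $p,p'$ gives $\Phi_2(b)=\Phi_2(0)+\eta|b|^2$.

**One log-concave tissue is not enough.** If $\mu$ is a unit mass at the origin, then $A_2(\mu,\nu_b)^2=\int e^{-|y+b|^2}d\nu(y)$. Two distant atoms of unequal mass in $\nu$ create a local maximum that is not global.

**A convex cost is not enough.** In $\mathbb R^3$, let $c(w)=|w|^2+\frac12w_1w_2w_3$ for $|w|\le2$, and $c=\infty$ otherwise. Its Hessian is at least $(2-\sqrt2)I$ on the ball, so $c$ is convex. Let $\mu$ and $\nu$ be uniform on the segments $[-1,1]e_1$ and $[-1,1]e_2$. For $x=se_1$, $y=s'e_2$ and $b=he_3$ with $|h|\le1$,

$$
c(x-y-b)=s^2+s'^2+h^2+\tfrac12ss'h .
$$

At $h=0$, both optimal marginals are proportional to $e^{-s^2}$ on $[-1,1]$, and every coupling of them is optimal. The independent coupling satisfies (3). However, the coupling $s'=-\operatorname{sign}(h)\,s$ gives

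$$
\Phi_c(he_3)\le\Phi_c(0)+h^2-\tfrac12|h|\,\mathbb Es^2<\Phi_c(0)
$$

for all small $h\ne0$. The concentric pose is momentum-free but not optimal, and $\Phi_c$ is not convex.

Both failures of convexity persist for smooth densities. Convolving the two tissues with one Gaussian cannot increase $\Phi_c(b)$, since the same noise can be added to both ends of a plan. Tightness and lower semicontinuity then show that the values converge as the variance vanishes.

## 7 Discussion and conclusion

For the quadratic cost, log-concavity restores a property of balanced transport that growth takes away: there is exactly one translation with no net momentum, and it is the best one. The cross coupling behind this fact does not depend on the alignment problem. It applies to any sum of a squared Wasserstein distance, displacement convex internal energies of its two arguments, and convex potentials.

**Limitations.** We have neither proved nor disproved convexity of $\Phi_W$ for $d\ge2$. Optimal WFR maps need not be gradients, so Theorem 1 does not apply to them, and the last example shows that a proof must use more than convexity of $c_W$. Theorem 5 concerns population densities. Proposition 6 controls the objective on finite samples but does not exclude local minima caused by sampling. The search over rotations remains nonconvex.

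## Reproducibility Statement

Appendix A contains the proofs and lists the standard results they use, in addition to Equation (7). No claim depends on a numerical experiment.

## A Proofs and supplementary results

Densities are taken to be finite-valued Borel functions. We use Rademacher's theorem, the area formula and the following facts.

**(F1)** For the cost $|x-y-b|^2$, an optimal plan between two probability measures exists. If its cost is finite, its support is cyclically monotone (Villani, 2009, Theorems 4.1 and 5.10). On the line, the quantile coupling has cyclically monotone support and is optimal for every convex lower semicontinuous cost $c(x-y)\ge0$.

**(F2)** Any two probability measures on $\mathbb R^n$ have a coupling with cyclically monotone support (McCann, 1995).

**(F3)** Suppose a probability measure $\pi$ has cyclically monotone support and absolutely continuous marginals $\alpha,\beta$. Then $y=\nabla\varphi(x)$ holds $\pi$-almost surely for a convex function $\varphi$. There is a Borel set $\Omega$ in the interior of its domain, with $\alpha(\Omega)=1$, such that for each $x\in\Omega$,

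$$
y'=\nabla\varphi(x)+H(x)(x'-x)+o(|x'-x|)\quad\text{uniformly over }y'\in\partial\varphi(x').
$$

The matrix $H(x)$ is symmetric and positive definite. This combines the theorems of Rockafellar and Alexandrov with the almost everywhere Monge–Ampère equation (McCann, 1997, Theorem 4.4; Villani, 2009, Theorem 14.25).

### A.1 Proof of Theorem 1

*Every cross coupling of two cyclically monotone plans with absolutely continuous marginals satisfies (4).*

*Proof.* Exchanging $X_i$ with $Y_i$ for both $i$ preserves the hypotheses and the definition of a cross coupling. It therefore suffices to treat $X_t$.

Take $\varphi_i,\Omega_i,H_i$ from (F3) for $\pi_i$. Let $\Gamma$ consist of the points $(x_0,y_0,x_1,y_1)$ in the support of the cross coupling with $x_i\in\Omega_i$ and $y_i=\nabla\varphi_i(x_i)$. This is a Borel set of probability one. We write $\Delta$ for the difference between two of its points.

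*Injectivity.* For distinct $x,x'\in\Omega_i$, choose $y_s\in\partial\varphi_i(x+s(x'-x))$. Monotonicity and (F3) give, for small $s>0$,

$$
(\nabla\varphi_i(x')-\nabla\varphi_i(x))\cdot(x'-x)\ge(y_s-\nabla\varphi_i(x))\cdot(x'-x)>0 .
$$

Thus $\Delta x_i\cdot\Delta y_i>0$ unless $\Delta x_i=0$. Cycles of length two in the cross coupling give $\Delta x_0\cdot\Delta y_1+\Delta x_1\cdot\Delta y_0\ge0$. Expanding the product yields

$$
\Delta x_t\cdot\Delta y_t\ge(1-t)^2\Delta x_0\cdot\Delta y_0+t^2\Delta x_1\cdot\Delta y_1.\tag{8}
$$

If $\Delta x_t=0$, then $\Delta x_0=\Delta x_1=0$, and hence $\Delta y_0=\Delta y_1=0$. So $x_t$ is injective on $\Gamma$.

*Lipschitz pieces.* For an integer $k\ge1$, let $\Omega_{i,k}$ be the set of $x\in\Omega_i$ such that every $x'\in\Omega_i$ with $|x'-x|<1/k$ satisfies

$$
\begin{aligned}
|x'-x|^2&\le k\,(x'-x)\cdot(\nabla\varphi_i(x')-\nabla\varphi_i(x)),\\
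|\nabla\varphi_i(x')-\nabla\varphi_i(x)|&\le k\,|x'-x| .
\end{aligned}\tag{9}
$$

These sets cover $\Omega_i$ by (F3). They are relatively closed, since $\nabla\varphi_i$ is continuous on $\Omega_i$. Cutting them into sets of diameter less than $1/k$ gives a countable Borel partition of $\Omega_i$ such that (9) holds for all pairs within each part.

By inner regularity, almost all of $\Gamma$ is therefore covered by disjoint compact sets $\Gamma_j\subset\Gamma$, on each of which (9) holds for both $i$ with some constant $k$. For two points of $\Gamma_j$, put $a=(1-t)|\Delta x_0|+t|\Delta x_1|$. Equations (8) and (9) give

$$
\tfrac12a^2\le(1-t)^2|\Delta x_0|^2+t^2|\Delta x_1|^2\le k\,\Delta x_t\cdot\Delta y_t\le k^2|\Delta x_t|\,a .
$$

Hence $x_0=F_0(x_t)$ and $x_1=F_1(x_t)$ on $\Gamma_j$, where $F_0,F_1$ are Lipschitz on the compact set $Z_j=x_t(\Gamma_j)$. Extend them to Lipschitz maps of $\mathbb R^d$. By injectivity the sets $Z_j$ are disjoint, so $X_i=F_i(X_t)$ almost surely on the event $\{X_t\in Z_j\}$.

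*Densities.* For compact $B\subset Z_j$, the area formula gives

$$
\mathbb P(X_t\in B)\le\mathbb P(X_i\in F_i(B))=\int_{F_i(B)}\rho_i\le\int_B\rho_i(F_i)\,|\det DF_i| .
$$

By inner regularity, $X_t$ has a density, and

$$
\rho_t\le\rho_i(F_i)\,|\det DF_i|\quad\text{almost everywhere on }Z_j,\qquad i=0,1.\tag{10}
$$

*The Jacobian.* Fix a Lebesgue density point $z\in Z_j$ at which both $F_i$ are differentiable, (10) holds and $\rho_t(z)>0$. Almost surely, $X_t$ is such a point for some $j$. Put $P_i=DF_i(z)$ and $H_i=H_i(F_i(z))$. Both $P_i$ are invertible by (10). Since $(1-t)F_0+tF_1$ is the identity on $Z_j$,

$$
(1-t)P_0+tP_1=I.\tag{11}
$$

On $Z_j$, define $p=(F_0,\nabla\varphi_0\circ F_0)$ and $q=(\nabla\varphi_1\circ F_1,F_1)$. The pairs $(p,q)$ form a cyclically monotone set. By (F3), their derivatives at $z$ relative to $Z_j$ are

$$
h\mapsto(P_0h,\,H_0P_0h)\qquad\text{and}\qquad h\mapsto(H_1P_1h,\,P_1h).
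$$

Let $h_1,\dots,h_n$ be any cycle in $\mathbb R^d$. Since $z$ is a density point, there are points $z_l=z+\epsilon h_l+o(\epsilon)$ in $Z_j$ as $\epsilon\downarrow0$. Cyclic monotonicity gives

$$
\sum_l\big(p(z_l)-p(z_{l+1})\big)\cdot\big(q(z_l)-q(z)\big)\ge0,
$$

where subtracting $q(z)$ does not change the sum. Dividing by $\epsilon^2$ and passing to the limit, we obtain

$$
\sum_l(h_l-h_{l+1})\cdot Mh_l\ge0,\qquad M=P_0^\top(H_0+H_1)P_1 .
$$

Cycles of length two give $h\cdot Mh\ge0$. Finely subdividing a closed polygon, in each of its two orientations, gives $\oint Mh\cdot dh=0$. Hence $M$ is symmetric and positive semidefinite.

Put $G=H_0+H_1$, $N=P_0^{-\top}MP_0^{-1}$ and $S=P_1P_0^{-1}$. Then $S=G^{-1}N$ is similar to the positive semidefinite matrix $G^{-1/2}NG^{-1/2}$. Its eigenvalues $s_1,\dots,s_d$ are therefore real and nonnegative. By (11) and concavity of the geometric mean,

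$$
1=|\det P_0|^{1/d}\prod_{l=1}^d(1-t+ts_l)^{1/d}\ge(1-t)|\det P_0|^{1/d}+t|\det P_1|^{1/d}.
$$

Inserting the bounds $|\det P_i|\ge\rho_t(z)/\rho_i(F_i(z))$ from (10) proves (4). ∎

### A.2 Proof of Corollary 2

*The Wasserstein distance and both internal energies lie below their chords.*

*Proof.* We have $W_2(\alpha_t,\beta_t)\le\|X_t-Y_t\|_{L^2}$, and the triangle inequality in $L^2$ gives the first claim. With $u(s)=s^dU(s^{-d})$, we have $\int U(\rho_t)=\mathbb E\,u(\rho_t(X_t)^{-1/d})$. Apply (4), then the monotonicity and convexity of $u$. The argument for $\sigma_t$ is identical. ∎

### A.3 Proof of Theorem 3

*Under the two pointwise hypotheses, $\Phi_c(f_t,g_t)\le(1-t)\Phi_c(f_0,g_0)+t\Phi_c(f_1,g_1)$.*

*Proof.* We may assume that both terms on the right are finite. For $i=0,1$, take any plan $\pi_i$ with finite objective in (2) for $(f_i,g_i)$. Its marginals are absolutely continuous. By (F1), we can replace it by a cyclically monotone plan with the same marginals and no larger cost. Take a cross coupling, which exists by (F2), and set

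$$
u_i=\frac{f_i(X_i)}{\rho_i(X_i)},\qquad v_i=\frac{g_i(Y_i)}{\sigma_i(Y_i)},\qquad i\in\{0,t,1\}.
$$

For $i=0,1$, these variables are positive and have integrable logarithms, because the entropies are finite. Equation (4) and the arithmetic–geometric mean inequality give $\rho_t(X_t)\le\rho_0(X_0)^{1-t}\rho_1(X_1)^t$, and likewise for $\sigma_t$. Together with the hypotheses, this yields

$$
u_t\ge u_0^{1-t}u_1^t,\qquad v_t\ge v_0^{1-t}v_1^t.\tag{12}
$$

In particular, the laws of $X_t$ and $Y_t$ are absolutely continuous with respect to $f_t\,dx$ and $g_t\,dy$. The objective of the law of $(X_i,Y_i)$ is $\mathbb E[c(X_i-Y_i)-\log u_i-\log v_i]$. By (12) and convexity of $c$, its value at $t$ is at most the weighted average of its values at $0$ and $1$. Taking infima over $\pi_0$ and $\pi_1$ proves the claim, which is equivalent to (5). ∎

### A.4 Proof of Theorem 4

*The $d$-th root of the matched volume is concave under Minkowski combination wherever it is positive.*

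*Proof.* Let $m_i\pi_i$ be admissible for $V_{\ell_i}(K_i,L_i)$, with $m_i>0$ and $\pi_i$ a probability measure. By (F1), we may assume that $\pi_i$ is cyclically monotone. Its marginal densities are at most $1/m_i$.

Take a cross coupling and define $m$ by $m^{1/d}=(1-t)m_0^{1/d}+tm_1^{1/d}$. Equation (4) gives $\rho_t,\sigma_t\le1/m$ almost everywhere. Moreover, $X_t\in K_t$, $Y_t\in L_t$ and $\|X_t-Y_t\|_{L^2}\le\ell_t$. Thus $m$ times the law of $(X_t,Y_t)$ is admissible for $V_{\ell_t}(K_t,L_t)$. Taking suprema over $m_0$ and $m_1$ finishes the proof. ∎

### A.5 Proof of Theorem 5

*For log-concave densities $f,g$, the function $\Phi=\Phi_2$ is strictly convex, and (6) converges to its unique minimizer on $\mathcal T$ at the stated rates.*

*Proof.*

*Minimizing plans.* The product of the normalized restrictions of $\mu$ and $\nu$ to a large ball has finite objective, so $\Phi$ is finite. The entropies are bounded below and have weakly compact sublevel sets, and the cost is weakly lower semicontinuous. A minimizing plan therefore exists at each $b$. It is optimal between its own marginals, so it is cyclically monotone by (F1).

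If $\Phi(b_n)$ is bounded above, then the marginals of the minimizers are tight. For some $R$, each minimizer then gives probability at least $1/2$ to $\{|x-y|\le R\}$, so its cost is at least $(|b_n|-R)_+^2/2$. Hence $\Phi(b)\to\infty$ as $|b|\to\infty$.

The marginals of a minimizer $\pi$ are equivalent to $\mu$ and $\nu$. Indeed, suppose the first marginal vanishes on a bounded set $B$ with $\mu(B)>0$. Let $\pi'$ be the normalized product of $\mu|_B$ with the restriction of $\nu$ to a large ball. Along $(1-\epsilon)\pi+\epsilon\pi'$, the first entropy changes by $\epsilon\log\epsilon+O(\epsilon)$. By convexity, the other two terms increase by at most $O(\epsilon)$. This contradicts minimality for small $\epsilon$. The second marginal is treated in the same way.

*Convexity.* Take minimizers at $b_0$ and $b_1$ and a cross coupling of them. Put $b_t=(1-t)b_0+tb_1$ and $W_i=X_i-Y_i-b_i$. Define $u_i,v_i$ as in A.3 with $f_i=f$ and $g_i=g$. Here $\Delta$ denotes the value at index $1$ minus the value at index $0$.

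If $f$ is $\kappa$-log-concave with $\kappa\ge0$, then the first inequality in (12) gains the factor $\exp(\kappa t(1-t)|\Delta X|^2/2)$. The same holds for $g$ and $\kappa'$. Therefore

$$
\begin{aligned}
\Phi(b_t)&\le\mathbb E\big[|W_t|^2-\log u_t-\log v_t\big]\\
&\le(1-t)\Phi(b_0)+t\Phi(b_1)-t(1-t)\,\mathbb E\Big[|\Delta W|^2+\tfrac\kappa2|\Delta X|^2+\tfrac{\kappa'}2|\Delta Y|^2\Big].
\end{aligned}\tag{13}
$$

With $\kappa=\kappa'=0$, this proves convexity. If $\kappa,\kappa'>0$, then $\Delta b=\Delta X-\Delta Y-\Delta W$ and the Cauchy–Schwarz inequality bound the last bracket below by $\eta|\Delta b|^2$. Hence $\Phi-\eta|\cdot|^2$ is convex.

*Strictness.* Suppose $\Phi(b_t)=(1-t)\Phi(b_0)+t\Phi(b_1)$ for some $t\in(0,1)$. Then equality holds throughout (13) with $\kappa=\kappa'=0$. So the law of $(X_t,Y_t)$ is a minimizer, $\Delta W=0$, and equality holds in (12) almost surely.

Because the marginals of minimizers are equivalent to $\mu$, we have $\mathbb Eu_i=\int_{\{\rho_i>0\}}f=|\mu|$ for $i\in\{0,t,1\}$. The two sides of

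$$
u_t=u_0^{1-t}u_1^t\le(1-t)u_0+tu_1
$$

thus have equal expectations, which forces $u_0=u_t=u_1$ almost surely.

Under the equivalent probability measure $u_0\mathbb P/|\mu|$, each of $X_0,X_t,X_1$ then has law $\mu/|\mu|$. This law is log-concave, so its second moment is finite. Integrating

$$
|X_t|^2=(1-t)|X_0|^2+t|X_1|^2-t(1-t)|\Delta X|^2
$$

gives $\Delta X=0$. In the same way $\Delta Y=0$, and so $\Delta b=0$. Thus $\Phi$ is strictly convex and has a unique minimizer $b^\star$ on $\mathcal T$.

*The gradient.* Let $\pi$ be any minimizer at $b$, and put $\bar w=\int(x-y-b)\,d\pi$. Using $\pi$ at $b+h$ gives

$$
\Phi(b+h)\le\Phi(b)-2\bar w\cdot h+|h|^2.\tag{14}
$$

Every subgradient of $\Phi$ at $b$ must therefore equal $-2\bar w$. So $\Phi$ is differentiable, and (3) reads $P_{\mathcal T}\nabla\Phi(b)=0$. On $\mathcal T$, this holds exactly at $b^\star$. Since $D_2$ is a strictly increasing function of $\Phi$, parts 1 and 2 follow.

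*Convergence.* Equation (6) reads $b^{(k+1)}=b^{(k)}-G_k/2$, where $G_k=P_{\mathcal T}\nabla\Phi(b^{(k)})$, so the usual gradient descent argument applies. Put $e_k=b^{(k)}-b^\star$, and take $\eta=0$ if only log-concavity is assumed. By (14) and convexity of $\Phi-\eta|\cdot|^2$,

$$
\begin{aligned}
0\le\Phi(b^{(k+1)})-\Phi(b^\star)&\le G_k\cdot e_k-\eta|e_k|^2-\tfrac14|G_k|^2\\
&=(1-\eta)|e_k|^2-|e_{k+1}|^2 .
\end{aligned}
$$

This gives the geometric rate in part 4. The values $\Phi(b^{(k)})$ are nonincreasing by (14), so summing gives the bound in part 3. The iterates are bounded, and every limit point minimizes $\Phi$ on $\mathcal T$. Hence $b^{(k)}\to b^\star$. ∎

### A.6 Proof of Proposition 6

*The WFR objective $\Phi_W$ is convex on the line, and $b^\star$ is optimal within the factor $C(r)$ in every dimension.*

*Proof.* The cost $c_W$ is convex and lower semicontinuous. Part 1 follows from Theorem 3 with $f_i=f$ and $g_i=g(\cdot-b_i)$.

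For part 2, we first show that $C$ is increasing. The derivatives of $1-\cos r$ and $1-e^{-r^2/2}$ have ratio $e^{r^2/2}\sin r/r$, whose logarithmic derivative is $r+\cot r-1/r$. This is clearly positive for $1\le r\le\pi/2$. For $0<r<1$, it is positive because $r\cos r>(1-r^2)\sin r$. Both functions vanish at zero, so their ratio $C^2$ is increasing as well. Consequently,

$$
1-e^{-c_W(w)/2}\le C(r)^2\big(1-e^{-|w|^2/2}\big)\qquad\text{for }|w|\le r .
$$

When $r=\pi/2$, this holds for every $w$, since the left side equals $1$ for $|w|\ge\pi/2$.

Inserting a minimizer for $c_2$ into (7) for $c_W$ now gives $D_W(\hat\mu,\hat\nu_{b^\star})\le C(r)D_2(\hat\mu,\hat\nu_{b^\star})$. For every $b\in\mathcal T$, the triangle inequality and translation invariance of $D_2$ yield

$$
D_2(\hat\mu,\hat\nu_{b^\star})\le D_2(\mu,\nu_{b^\star})+\varepsilon\le D_2(\mu,\nu_b)+\varepsilon\le D_2(\hat\mu,\hat\nu_b)+2\varepsilon .
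$$

Finally, $D_2\le D_W$ because $c_2\le c_W$, and $C(\pi/2)=(1-e^{-\pi^2/8})^{-1/2}<1.19$. ∎
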